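# STRICTLY CONCAVE PARAMETRIC PROGRAMMING: HOW OFTEN ONE CONSTRAINT CAN SWITCH

Claude

*Autonomous unpublished manuscript*

Geoffrion proved that a strictly concave parametric program satisfying certain regularity conditions has finitely many points of change. This paper determines how large that number can be when the constraints are few. Consider his deformation method, under the same conditions, for a polynomial of degree $d\ge3$ in $n$ variables. With one ellipsoidal constraint, the maximum number of points of change is exactly $2((d-1)^n-1)/(d-2)$. With $m$ ellipsoidal constraints, $m$ and $d$ fixed and $n\to\infty$, the maximum number of times that one constraint can change status is asymptotic to $2d^{m-1}(d-1)^n/(d-2)^m$. For a quadratic objective it is of order $n^m$.

A single step of the procedure is also hard. With a cubic objective and one ellipsoidal constraint, it is NP-hard to decide whether there is any point of change at all.

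## 1. Introduction

We study the worst case of Geoffrion's Basic Parametric Procedure [8] for the problem

$$(P\alpha)\qquad \text{Maximize}_x\ \ \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g(x)\ge0,$$

where $0\le\alpha\le1$, $x\in\mathbb R^n$, the functions $g=(g_1,\dots,g_m)$ are concave, and $f_1,f_2$ are strictly concave on the feasible region. The procedure follows the solution of a system of Lagrange equations, and revises the system when the set of constraints in use ceases to be correct. Theorem 3 of [8] shows that there are only finitely many *points of change* at which this can happen. It gives no estimate of their number.

All our examples belong to the special case that [8] proposes for ordinary concave programming. This is the *deformation method*

$$(D\alpha)\qquad \text{Maximize}_x\ \ \alpha F(x)-(1-\alpha)\|x-x^0\|^2\quad\text{subject to}\quad g(x)\ge0,$$

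with $x^0$ feasible. One might expect it to be efficient when $m$ is small, since there are only $2^m$ systems to choose from. We show that for $m=1$ and cubic $F$ there can be $2^{n+1}-2$ points of change, and no more. The upper bound counts complex solutions of polynomial equations. Thus concavity does not prevent all these solutions from being real and lying on the optimal path.

Exponentially long paths are known for parametric linear programming (Murty [14]) and for support vector machines (Gärtner, Jaggi and Maria [7]). Mairal and Yu [13] found the exact worst case for the Lasso. These paths are piecewise linear, and they are long because they visit exponentially many different sets of constraints, which is impossible for fixed $m$. The recent lower bound of Bach, Disser, Huiberts and Mosis [1] for the active-set method also uses a growing number of constraints, and concerns maximizing a convex function. For parametric semidefinite programs, a counterpart of Geoffrion's finiteness theorem is proved in [11].

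On the algebraic side, Nie and Ranestad [15] counted the complex Kuhn-Tucker points of a polynomial program. Our upper bound adapts their count to points of change. The number $((d-1)^n-1)/(d-2)$ is also the number of eigenvectors of a generic tensor [3], and Kozhasov [12] showed that these can all be real. Those results concern all critical points of a problem that need not be concave. We know of no earlier construction attaining such counts along the optimal path of a concave program.

The constructions draw on several known ideas. Adding one variable at a time on a small scale occurs in [12, 13], and the recursion $D_{r+1}=(d-1)D_r+1$ used below occurs in [12]. Rapidly decreasing weights are used in [5] to make a nonconvex quadratic program simulate a circuit. The iteration $y\mapsto2y^2-1$ underlies Nesterov's Chebyshev-Rosenbrock function (see [10]), and Chebyshev polynomials are used to prove NP-hardness in [16]. Hardness of predicting the path of a linear programming algorithm is treated in [4].

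Subsection 1.1 fixes notation and quotes a root count. Section 2 states and proves the Main Theorem.

### 1.1 Preliminaries

For $S\subset\{1,\dots,m\}$, the Lagrange equations in the unknowns $x$ and $u_S=(u_j)_{j\in S}$ are

$$(=S)\alpha\qquad \alpha\nabla f_1+(1-\alpha)\nabla f_2+\sum_{j\in S}u_j\nabla g_j=0,\qquad g_j=0\quad(j\in S).$$

The set $S$ is *valid* at $\alpha$ if they have a solution with $g(x)\ge0$ and $u_S\ge0$. Step 2 of the procedure in [8] increases $\alpha$ for as long as the current set remains valid, stopping at a value $\alpha'$. If $\alpha'<1$, Step 3 finds a set valid immediately above $\alpha'$, and Step 2 resumes.

We write $[t^n]$ for the coefficient of $t^n$, and $h_r$ for the sum of all monomials of degree $r$ in the indicated arguments. Throughout, $d\ge2$ and

$$a=d-1,\qquad D_r=1+a+\dots+a^{r-1},\qquad D_0=0 .$$

**Theorem (Bernstein [2]):** Consider $s$ polynomial equations in $s$ complex unknowns, the exponent vectors of the $j$th lying in a lattice polytope $Q_j$. The number of isolated solutions with no zero coordinate is at most the coefficient of $\lambda_1\cdots\lambda_s$ in $\operatorname{Vol}(\lambda_1Q_1+\dots+\lambda_sQ_s)$.

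## 2. The Worst Case of the Deformation Method

### 2.1 Assumptions

Let $X=\{x:g(x)\ge0\}$. We impose the conditions of [8], with polynomials in place of analytic functions.

*Condition 1:* All the functions are polynomials, and each $g_i$ is concave on $\mathbb R^n$.

*Condition 2:* The set $X$ is bounded and not empty.

*Condition 3:* Both $f_1$ and $f_2$ have negative definite Hessians throughout $X$.

*Condition 4:* For each $\alpha\in[0,1]$, the constraints that vanish at the optimal solution have linearly independent gradients there.

By [8, Theorem 1], the optimal solution $x^*(\alpha)$ and its multipliers $u^*(\alpha)$ are unique and continuous on an open interval containing $[0,1]$. Put

$$A\alpha=\{i:u_i^*(\alpha)>0\},\qquad B\alpha=\{i:g_i(x^*(\alpha))=0\}.$$

By [8, Corollaries 1.1 and 1.2], $S$ is valid at $\alpha$ exactly when $A\alpha\subset S\subset B\alpha$, and for each $\alpha'\in[0,1]$,

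$$A\alpha'\subset A\alpha\subset B\alpha\subset B\alpha'\qquad\text{for all $\alpha$ near }\alpha'. \tag{1}$$

Call $\alpha'\in[0,1]$ a *switch* of constraint $i$ if the membership of $i$ in $A\alpha$, or its membership in $B\alpha$, is not constant on any open interval containing $\alpha'$. The points of change of [8] are precisely the switches of the various constraints. As in [8], the end points $0$ and $1$ are eligible.

A program $(D\alpha)$ is of *type $(n,m,d)$* if it satisfies Conditions 1 through 4, $F$ has degree at most $d$, and each $g_i$ is a quadratic with negative definite Hessian. Over all such programs, let $N(n,m,d)$ be the largest number of points of change, and $K(n,m,d)$ the largest number of switches of one constraint. Clearly $K\le N\le mK$.

### 2.2 Statement of the Main Theorem

**Theorem (Main):** Put $r=\lfloor(n-1)/m\rfloor$.

(i) For all $n\ge1$ and $d\ge2$,
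$$N(n,1,d)=2D_n .$$
The maximum is attained with $\nabla^2F$ arbitrarily close to $-2I$ on $X$ and, if $d$ is even, with $F$ strictly concave on all of $\mathbb R^n$.

(ii) If $d\ge3$ and $n>m$, then
$$\Bigl(1-\frac{2m}{(d-1)^r}\Bigr)\Lambda\ \le\ K(n,m,d)\ \le\ \Lambda,\qquad\text{where}\quad\Lambda=\frac{2d^{m-1}(d-1)^n}{(d-2)^m}.$$

(iii) If $n>m$, then
$$(2r-1)^m\ \le\ K(n,m,2)\ \le\ \sum_{k=1}^m\binom{m-1}{k-1}2^k\binom nk .$$
Hence $K(n,m,2)$ and $N(n,m,2)$ are $\Theta(n^m)$ for fixed $m$.

(iv) For programs of type $(n,1,3)$ with rational coefficients, $n$ being part of the input, it is NP-hard to distinguish those with no point of change from those in which the first execution of Step 2 stops at $\alpha'<3/4$. Moreover, for each $n\ge12$ there is a program of this type with coefficients of $O(n^2)$ bits and at least $\lfloor2^n/3\rfloor$ points of change.

By (ii), each additional ellipsoid asymptotically multiplies $K$ by $d/(d-2)$. For cubic objectives and fixed $m$, we have $K\sim2^{n+1}3^{m-1}$.

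### 2.3 Theoretical Development

The upper bound holds for $(P\alpha)$ in general and needs no genericity assumption.

**Theorem 1 (Upper Bound):** Let $(P\alpha)$ satisfy Conditions 1 through 4. Suppose that $f_1$ has degree at most $d$, and that $f_2,g_1,\dots,g_m$ have degree at most $e$, where $d,e\ge2$. Put $b=e-1$. Then the number of switches of any one constraint is at most

$$[t^n]\ \frac{et\,(1+t)^{m-1}}{(1-at)(1-bt)^m}. \tag{2}$$

*Proof:* We first associate each switch with an isolated solution of a polynomial system. Let $\alpha'$ be a switch of constraint $i$. By (1), $i\in B\alpha'\setminus A\alpha'$.

Suppose $A\alpha'\subset T\subset B\alpha'$. At the optimal solution for $\alpha'$, the Jacobian of $(=T)\alpha'$ has the form $\begin{pmatrix}H&J^{\mathsf T}\\J&0\end{pmatrix}$, with $H$ negative definite and $J$ of full row rank. It is therefore nonsingular. By the implicit function theorem, $(=T)\alpha$ has a locally unique complex solution $(x^T(\alpha),u^T(\alpha))$, holomorphic near $\alpha'$. By continuity, this is the optimal solution with its multipliers at every nearby real $\alpha$ where $T$ is valid.

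Since $\alpha'$ is a switch, there is a sequence $\alpha_\nu\to\alpha'$ along which either $i\notin B\alpha_\nu$ always, or $i\in A\alpha_\nu$ always. Passing to a subsequence, we may assume that $S=A\alpha_\nu\setminus\{i\}$ is constant and that $A\alpha'\subset S\subset B\alpha'\setminus\{i\}$.

We claim that $g_i(x^S(\alpha))$ is not identically zero. In the first case it is positive at $\alpha_\nu$ for large $\nu$. In the second case, if it vanished identically, then $(x^S,u^S)$ together with $u_i=0$ would solve $(=S\cup\{i\})\alpha$. Local uniqueness would give $u_i^*(\alpha_\nu)=0$ for large $\nu$, a contradiction.

It follows that $(x^*(\alpha'),\alpha',u_S^*(\alpha'))$ is an isolated complex solution of

$$(=S)\alpha,\qquad g_i(x)=0, \tag{3}$$

where $\alpha$ is now an unknown. With $k=|S|+1$, this is a system $\Phi=0$ of $n+k$ equations in $n+k$ unknowns. Condition 4 gives $k\le n$.

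We next count the isolated solutions of (3). Suppose there are $M$ of them. A holomorphic map between spaces of equal dimension sends each neighborhood of an isolated zero onto a neighborhood of $0$ [9, Chapter 5]. Hence $\Phi=c$ has at least $M$ solutions for all small $c=(c',c'')\in\mathbb C^n\times\mathbb C^k$. The critical values of $\Phi$ have measure zero, as do the images of the hyperplanes $x_j=0$, $u_j=0$, $\alpha=0$ and $\alpha=1$. Choose a small $c$ outside these sets, and substitute $v_0=(1-\alpha)/\alpha$ and $v_j=u_j/\alpha$. We obtain at least $M$ isolated solutions, with no zero coordinate, of

$$\nabla f_1+v_0\nabla f_2+\sum_{j\in S}v_j\nabla g_j=(1+v_0)c',\qquad g_j=c''_j\quad(j\in S\cup\{i\}).$$

Write $(p,q)\in\mathbb R^n\times\mathbb R^k$ for the exponents of $(x,v)$, and $|\cdot|$ for the sum of coordinates. The exponents of the first $n$ equations lie in

$$Q=\{(p,q)\ge0:\ |q|\le1,\ |p|\le w(q)\},\qquad w(q)=a(1-|q|)+b|q| .$$

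Those of the last $k$ lie in $Q'=\{(p,0):p\ge0,\ |p|\le e\}$. Slicing at fixed $q$ gives

$$\operatorname{Vol}(\sigma Q+\tau Q')=\frac{\sigma^k}{n!}\int\bigl(\sigma w(q)+e\tau\bigr)^n\,dq,$$

where the integral is over $q\ge0$, $|q|\le1$. Put $q_0=1-|q|$. Dirichlet's formula $\int q_0^{\beta_0}\cdots q_k^{\beta_k}dq=\beta_0!\cdots\beta_k!/(k+|\beta|)!$ yields

$$\int w^{n-k}\,dq=\frac{(n-k)!}{n!}\,h_{n-k}(a,b,\dots,b),$$

with $b$ repeated $k$ times. Bernstein's bound is $n!\,k!$ times the coefficient of $\sigma^n\tau^k$ in the volume. Therefore

$$M\le e^kh_{n-k}(a,b,\dots,b)=[t^n]\ \frac1{1-at}\Bigl(\frac{et}{1-bt}\Bigr)^k. \tag{4}$$

There are $\binom{m-1}{k-1}$ choices of $S$ for each $k$. Summing (4), and using $1+et/(1-bt)=(1+t)/(1-bt)$, gives (2). ∎

**Corollary 1.1:** The upper bounds in parts (i), (ii) and (iii) of the Main Theorem hold.

*Proof:* Take $e=2$, and write $\psi(t)=2t(1+t)^{m-1}/(1-t)^m=\sum\psi_jt^j$, where $\psi_j\ge0$. Then (2) equals $\sum_{j\le n}\psi_ja^{n-j}$. For $m=1$ this is $2D_n$. For $a\ge2$ it is at most $a^n\psi(1/a)=\Lambda$. For $a=1$, the bound (4) is $2^k\binom nk$. ∎

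For the lower bounds we first construct an oscillating recursion, and then a concave program whose solution imitates it.

Divide $\{1,\dots,n-1\}$ into consecutive blocks $J_0,\dots,J_{m-1}$ of sizes $r_0,\dots,r_{m-1}$. For $1\le i<m$, let $p(i)$ be the first index of $J_i$. A *cascade* is a list of polynomials $P_j(y_1,\dots,y_{j-1})$, $1\le j\le n$, of degree at most $a$. It defines continuous functions of $\alpha\in[0,1]$ by

$$
\begin{aligned}
y_j&=\alpha P_j &&(j\in J_0),\\
y_j&=P_j/\max(1,|P_{p(i)}|) &&(j\in J_i,\ 1\le i<m),\\
y_n&=\text{the point of $[0,2]$ nearest to } Z,\quad &&Z=\alpha P_n .
\end{aligned}\tag{5}
$$

The switches of constraint $m$ will correspond to the points where $Z$ meets $0$ or $2$. For example, if $n=2$, $m=1$, $P_1=1$ and $P_2=200(y_1-\frac13)(y_1-\frac23)$, there are six such points. This is $2D_2$ for $d=3$.

A continuous function on an open interval *alternates $L$ times* if it takes nonzero values of alternating sign at some $L+1$ increasing points, called *witnesses*.

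**Lemma (Composition):** If $\varphi$ alternates $L\ge1$ times, and $W:\mathbb R\to\mathbb R$ alternates $G\ge1$ times, then $W(C\varphi)$ alternates $LG$ times for every sufficiently large constant $C$.

*Proof:* Let $t_0<\dots<t_G$ be witnesses for $W$. Take $C$ so large that $|C\varphi|>\max_l|t_l|$ at the witnesses for $\varphi$. Between consecutive witnesses, $C\varphi$ takes the values $t_0,\dots,t_G$ in increasing or decreasing order, and the two directions alternate. Each passage supplies $G$ changes of sign, and ends at the value with which the next begins. ∎

Fix a polynomial $\chi$ of degree $a$ with $a$ distinct real zeros. It alternates $a$ times. Define $G_1=a$ and $G_{r+1}=a(G_r+2)$, so that

$$G_r=a^r+2D_r-2 .$$

**Theorem 2 (Oscillation):** Let the block sizes be positive, except that $r_0=0$ if $n=m=1$. Put

$$L=aD_{r_0}G_{r_1}\cdots G_{r_{m-1}}.$$

There are a cascade and points $0<\alpha_1<\dots<\alpha_{2L+2}<1$ such that

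(a) $0<Z(\alpha_\nu)<2$ for odd $\nu$, and $Z(\alpha_\nu)\notin[0,2]$ for even $\nu$;

(b) $|P_{p(i)}|\ne1$ at every $\alpha_\nu$, for $1\le i<m$.

*Proof:* We build the blocks in order. Throughout, we maintain a polynomial $R$ of degree at most $a$ in the variables already defined, and count its alternations as a function of $\alpha\in(0,1)$.

*The first block.* We claim that after $r$ variables of $J_0$, we can have $R$ alternate $aD_r$ times. For $r=0$ take $R=1$. Given $R$, put $P_{r+1}=R$. Then $y_{r+1}=\alpha R$ alternates $aD_r$ times and vanishes at $\alpha=0$. Choose $c$ with the sign of $y_{r+1}$ at the first witness, and with $|c|<|y_{r+1}|$ at every witness. The function $y_{r+1}-c$ keeps these witnesses and gains one near $\alpha=0$. It therefore alternates $aD_r+1=D_{r+1}$ times. By the Lemma, $\chi(C(y_{r+1}-c))$ serves as the new $R$.

*A model for the other blocks.* For $\zeta\in\mathbb R$, put $\theta=1/\max(1,|\zeta|)$ and $\xi_1=\theta\zeta$. We construct polynomials $V_r$ of degree at most $a$ such that, with

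$$W_r(\zeta)=V_r(\xi_1,\dots,\xi_r),\qquad \xi_{r+1}=\theta W_r,$$

the function $W_r$ alternates $G_r$ times on $\mathbb R$. All these functions are bounded and continuous.

Since $\xi_1$ alternates once, we may take $V_1=\chi(C\xi_1)$. Given $V_r$, the function $\xi_{r+1}$ alternates $G_r$ times. As $\zeta\to\pm\infty$, it tends to $0$, while $\xi_1\to\pm1$. Let $\ell$ be the affine function for which $\ell(-1)$ and $\ell(1)$ are the signs of $\xi_{r+1}$ at its first and last witnesses. For small $c>0$, the function

$$\varphi=\xi_{r+1}-c\,\ell(\xi_1)$$

keeps those witnesses and gains one at each end of the line. It alternates $G_r+2$ times, and it is affine in $\xi_1$ and $\xi_{r+1}$. Thus $V_{r+1}=\chi(C\varphi)$ has the required properties for large $C$.

*Attaching block $J_i$.* Put $P_{p(i)}=CR$, and put $P_{p(i)+l}=V_l(y_{p(i)},\dots,y_{p(i)+l-1})$ for $1\le l<r_i$. By (5), the variables of this block are $\xi_1,\dots,\xi_{r_i}$ evaluated at $\zeta=CR$. Take $V_{r_i}$ of these variables as the new $R$. For large $C$, the Lemma shows that the number of alternations is multiplied by $G_{r_i}$.

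*The last variable.* Now $R$ alternates $L$ times, with witnesses $t_0<\dots<t_L$. Let $P_n$ be a multiple of $R$ such that $Z(t_0)>2$ and $|Z(t_l)|>2$ for all $l$. Since $Z(0)=0$, the function $Z$ takes the value $1$ in $(0,t_0)$ and in each $(t_{l-1},t_l)$. One such point from each interval, together with the $t_l$, gives $2L+2$ points satisfying (a).

To obtain (b), multiply $P_{p(1)},\dots,P_{p(m-1)}$ in turn by constants close to $1$. Each constant must avoid only finitely many values and has no effect on earlier blocks. Property (a) persists by continuity. ∎

In the program that follows, the denominator in the second line of (5) is supplied by the multiplier of the $i$th ellipsoid.

**Theorem 3 (Realization):** For the cascade and points of Theorem 2, there is a program of type $(n,m,d)$ such that $m\in B0$, $m\notin B\alpha_\nu$ for odd $\nu$, and $m\in A\alpha_\nu$ for even $\nu$. If $d$ is even, $F$ is strictly concave on $\mathbb R^n$. If $m=1$, $\nabla^2F$ can be made arbitrarily close to $-2I$ on $X$.

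*Proof:* The program depends on small parameters $\varepsilon>0$, $\eta>0$ and $\rho=(\rho_1,\dots,\rho_{m-1})$. Put $s_j=\varepsilon^{d^j}$. We use three systems of coordinates, related by

$$z_j=s_jy_j,\qquad x_j=z_j\ \ (j\in J_0\cup\{n\}),\qquad x_j=\varepsilon z_j\ \ \text{otherwise}.$$

Let $\gamma=1$ if $d$ is even and at least $4$, and $\gamma=0$ otherwise. Take $x^0=0$ and

$$
\begin{aligned}
F&=\sum_{j=1}^ns_j^2\,(2y_jP_j-y_j^2)-\gamma\|z\|^d,\\
g_i&=s_{p(i)}^2(1+\rho_i)-\sum_{j\in J_i}s_j^2y_j^2-\varepsilon s_n^2\|y\|^2\qquad(1\le i<m),\\
g_m&=s_n^2\Bigl(y_n(2-y_n)-\eta\sum_{j<n}y_j^2\Bigr).
\end{aligned}
$$

Then $F$ is a polynomial of degree at most $d$, and each $g_i$ has negative definite Hessian. The point $x^0$ is feasible and $g_m(x^0)=0$.

*The Lagrange equations.* Fix $\alpha=\alpha_\nu$ and put $v_i=u_i/\alpha$. Differentiate the Lagrangian with respect to $y_j$ and divide by $2\alpha s_j^2$. Also divide $g_i$ by $s_{p(i)}^2$ for $i<m$, and $g_m$ by $s_n^2$. For $l>j$, the ratio $s_l/s_j$ is a positive integral power of $\varepsilon$. Hence all the resulting expressions are polynomials in $(y,v,\varepsilon,\eta,\rho)$. At $(\varepsilon,\eta,\rho)=0$ the stationarity equations are

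$$
\begin{aligned}
P_j-y_j/\alpha&=0&&(j\in J_0),\\
P_j-(1+v_i)y_j&=0&&(j\in J_i,\ 1\le i<m),\\
P_n-y_n/\alpha+v_m(1-y_n)&=0,
\end{aligned}\tag{6}
$$

and the constraints are $1-y_{p(i)}^2\ge0$ and $y_n(2-y_n)\ge0$.

The values (5) solve (6) with

$$v_i=\max(1,|P_{p(i)}|)-1\quad(i<m),\qquad v_m=|Z-y_n|/\alpha .$$

Let $S_\nu=\{i:v_i>0\}$. By (a) and (b), the constraints in $S_\nu$ hold with equality and the others hold strictly. Moreover $m\in S_\nu$ exactly when $\nu$ is even.

Consider (6) together with the equalities for $i\in S_\nu$, keeping $v_i=0$ for $i\notin S_\nu$. Order the unknowns as $y_1,\dots,y_n$, and insert each $v_i$ with $i\in S_\nu$ just after $y_{p(i)}$, where $p(m)=n$. Order the equations correspondingly. The Jacobian is then block triangular. Its diagonal blocks are nonzero scalars or matrices

$$\begin{pmatrix}*&\sigma\\2\sigma&0\end{pmatrix},\qquad\sigma=\pm1,$$

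so it is nonsingular. By the implicit function theorem, the solution and its strict inequalities persist for all $(\varepsilon,\eta,\rho)$ in a box about $0$. One box serves for all the finitely many $\nu$.

*Choice of the parameters.* Within this box, first fix $\eta>0$. The constraint $g_m\ge0$ confines $y$ to a compact set independent of $\varepsilon$ and $\rho$. Thus Conditions 1 and 2 hold, and $\|z\|=O(\varepsilon)$ on $X$. In the coordinates $z$,

$$F=-\|z\|^2-\gamma\|z\|^d+\sum_j2s_jz_jP_j(z_1/s_1,\dots,z_{j-1}/s_{j-1}).$$

Every coefficient of the last sum is $O(\varepsilon)$, because $s_j/s_{j-1}^a=s_{j-1}\le\varepsilon$. Hence $\nabla_z^2F=-2I+O(\varepsilon)$ on $X$. This gives Condition 3 for small $\varepsilon$. It also gives the assertion for $m=1$, where $x=z$.

If $\gamma=1$, then on all of $\mathbb R^n$,

$$\nabla_z^2F\preceq\bigl(-2-d\|z\|^{d-2}+O(\varepsilon)(1+\|z\|^{d-2})\bigr)I,$$

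which is negative definite for small $\varepsilon$. If $d=2$, the Hessian is constant. Fix $\varepsilon$ small enough for all these purposes.

Finally we choose $\rho$. The set $\{g_m=0\}$ is a smooth hypersurface on which $\nabla g_m\ne0$. Apply Sard's theorem to each subfamily of $g_1,\dots,g_{m-1}$, both on $\mathbb R^n$ and on this hypersurface. For almost every $\rho$, the vanishing constraints then have independent gradients at every point of $X$. Choosing such a $\rho$ in the box gives Condition 4.

The solutions found above satisfy the Kuhn-Tucker conditions of a concave program, so they are optimal. Therefore $A\alpha_\nu=B\alpha_\nu=S_\nu$. Also $x^*(0)=x^0$, so $m\in B0$. ∎

**Corollary 3.1:** With $L$ as in Theorem 2, $K(n,m,d)\ge2L+2$. In the program of Theorem 3, Step 3 is executed at least $2L+1$ times, however the valid sets are selected.

*Proof:* Put $\alpha_0=0$. Membership of $m$ in $B\alpha$ differs at the two ends of each interval $[\alpha_{\nu-1},\alpha_\nu]$, so each interval contains a switch. By (1), no $\alpha_\nu$ with $\nu\ge1$ is a switch, so these switches are distinct. The only valid set at $\alpha_\nu$ is $S_\nu$, and $S_\nu\ne S_{\nu+1}$ for $1\le\nu\le2L+1$. ∎

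Theorem 3 does not control the length of the coefficients. For part (iv) we use an explicit variant. Let $n\ge12$, $\varepsilon=4^{-n}$ and $T(y)=2y^2-1$. Put $z_j=\varepsilon^jy_j$, $x_1=z_1$, and $x_j=\varepsilon z_j$ for $j\ge2$. With the conventions $y_0=1$ and $y_{n+1}=0$, take $x^0=0$ and

$$F=\sum_{j=1}^n\varepsilon^{2j}\bigl(2y_jT(y_{j-1})-y_j^2\bigr). \tag{7}$$

**Theorem 4 (An Explicit Cubic):** The function (7) has negative definite Hessian on the ball $Y=\{\|y\|\le4n\}$. For each $\alpha\in[0,1]$, the objective of $(D\alpha)$ has exactly one stationary point $y(\alpha)$ in $Y$. With $\kappa=2^{2-n}$, it satisfies, for every $j$,

$$|y_j(\alpha)|\le1+\kappa\qquad(0\le\alpha\le1), \tag{8}$$

$$|y_j(\cos\beta)-\cos(2^{j-1}\beta)|\le\kappa\qquad(0\le\beta\le\pi/3). \tag{9}$$

*Proof:* The matrix $\nabla_z^2F+2I$ is tridiagonal, with entries $8\varepsilon^2y_{j+1}$ in position $(j,j)$ and $8\varepsilon y_j$ in position $(j,j+1)$. On $Y$ its absolute row sums are at most $96n\varepsilon<2$. This proves negative definiteness, and with it uniqueness of the stationary point.

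The stationarity equations are

$$y_j=\theta_j\bigl(T(y_{j-1})+4\varepsilon^2y_jy_{j+1}\bigr),\qquad \theta_1=\alpha,\quad\theta_j=\frac{\alpha}{\alpha+(1-\alpha)\varepsilon^2}\ \ (j\ge2),$$

and each $\theta_j$ lies in $[0,1]$. On $[-2,2]$ we have $|T|\le7$ and $|T'|\le8$, and $T$ maps $[-1,1]$ into itself.

Given $y'\in[-2,2]^n$, define $y$ recursively by $y_j=\theta_j(T(y_{j-1})+4\varepsilon^2y'_jy'_{j+1})$. Induction gives

$$|y_j|\le1+16\varepsilon^2(8^j-1)/7\le1+\kappa .$$

Thus $y'\mapsto y$ maps the cube $[-2,2]^n\subset Y$ continuously into itself. Brouwer's theorem supplies a stationary point satisfying (8).

If $\alpha=\cos\beta\ge\frac12$, then $1-\theta_j\le\varepsilon^2$ for $j\ge2$. Hence $|y_1-\cos\beta|\le16\varepsilon^2$, and $|y_j-T(y_{j-1})|\le23\varepsilon^2$ for $j\ge2$. Since $T(\cos\beta)=\cos2\beta$, induction bounds the left side of (9) by $23\varepsilon^2(8^j-1)/7\le\kappa$. ∎

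**Corollary 4.1:** Let $g$ be a quadratic with negative definite Hessian such that $g(0)>0$ and $X\subset Y$. Then (7) and $g$ define a program of type $(n,1,3)$. If $g(y(\alpha))>0$, then $B\alpha=\emptyset$. If $g(y(\alpha))<0$, then $A\alpha=\{1\}$.

*Proof:* Condition 4 holds because $\nabla g\ne0$ wherever $g=0$, and the other conditions are immediate. A feasible stationary point is optimal, which gives the first implication. If $u^*(\alpha)=0$, the optimal solution is a stationary point in $Y$. It then equals $y(\alpha)$, which must therefore be feasible. This gives the second. ∎

*Proof (Main Theorem):* The upper bounds are Corollary 1.1.

For (i), apply Corollary 3.1 with $m=1$ and $r_0=n-1$. It gives $2aD_{n-1}+2=2D_n$ switches. The additional properties of $F$ come from Theorem 3.

For (ii) and (iii), choose all block sizes to be at least $r$. If $a\ge2$, then

$$aD_{r_0}=\frac{a^{r_0+1}}{a-1}(1-a^{-r_0}),\qquad G_{r_i}=\frac{(a+1)a^{r_i}-2a}{a-1}\ge\frac{a+1}{a-1}\,a^{r_i}(1-2a^{-r_i}).$$

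The block sizes sum to $n-1$, so $2L\ge\Lambda(1-2a^{-r})^m\ge\Lambda(1-2ma^{-r})$. If $a=1$, then $D_{r_0}=r_0$ and $G_{r_i}=2r_i-1$, so $2L\ge(2r-1)^m$.

For (iv) we reduce from the NP-complete maximum cut problem [6]. We are given a graph with vertices $1,\dots,q$ and $\mu$ edges, and an integer $k$ with $1\le k\le\mu$. The question is whether some cut contains at least $k$ edges. Put $h=\mu+10$ and $n=hq+1$. Use the objective (7) and the constraint

$$g=4k-2-\Gamma(y)-\frac{\|y\|^2}{4n},\qquad\Gamma(y)=\sum_{\text{edges }\{i,l\}}(y_{hi+1}-y_{hl+1})^2 .$$

On $X$ we have $\|y\|^2\le16nk\le16n^2$, so Corollary 4.1 applies. The program can be written down in polynomial time.

We use three elementary facts. By convexity, the maximum of $\Gamma$ on $[-1,1]^n$ is four times the size of a maximum cut. On $[-2,2]^n$ we have $\|y\|^2/(4n)\le1$. Within that cube, moving each coordinate by at most $2^{4-h}$ changes $\Gamma$ by at most $16\mu\,2^{4-h}\le\frac18$. Note also that $\kappa\le2^{1-h}$.

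Suppose that every cut has fewer than $k$ edges. By (8), for all $\alpha\in[0,1]$,

$$g(y(\alpha))\ge4k-2-4(k-1)-\tfrac18-1>0 .$$

There is then no point of change.

Suppose instead that labels $\delta_1,\dots,\delta_q\in\{0,1\}$ define a cut with at least $k$ edges. Put

$$\beta=\frac\pi4+\pi\sum_{i=1}^q\delta_i2^{-hi}\ \in\ \Bigl[\frac\pi4,\frac\pi3\Bigr].$$

Modulo $2\pi$, the angle $2^{hi}\beta$ is within $\pi2^{1-h}$ of $\pi\delta_i$. By (9), $y_{hi+1}(\cos\beta)$ is within $2^{4-h}$ of $(-1)^{\delta_i}$. Hence

$$g(y(\cos\beta))\le4k-2-4k+\tfrac18<0 .$$

The empty set is the only valid set at $\alpha=0$, and it is not valid at $\cos\beta<\frac34$. So Step 2 first stops at some $\alpha'<\frac34$. This proves the hardness assertion.

For the last assertion, use (7) with $g=\frac12-y_n^2-\|y\|^2/(16n)$. The coefficients have $O(n^2)$ bits, and Corollary 4.1 applies. Let $\alpha=\cos(l\pi/2^n)$ for integers $0\le l\le2^n/3$. By (9), $g(y(\alpha))\ge\frac12-\kappa^2-\frac14>0$ for odd $l$, and $g(y(\alpha))\le\frac12-(1-\kappa)^2<0$ for even $l$. A point of change lies strictly between each two consecutive values, giving at least $\lfloor2^n/3\rfloor$ in all. ∎

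*Remark:* The ellipsoids in these examples are very thin, and the oscillations are correspondingly small. The results concern following the path with its correct valid sets, as the procedure of [8] does. They give no lower bound for merely approximating $x^*(\alpha)$. Two gaps remain for fixed $m\ge2$. For $d\ge3$ we have the asymptotic value of $K$, but that of the total $N$ only within a factor $m$. For $d=2$ the leading constants of the bounds in (iii) differ by the factor $m^m/m!$.
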